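# Minimax estimation of general bandable covariance matrices under all $\ell_w$ operator norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zou (2013) found the minimax rates, under the spectral and Frobenius norms, for covariance matrices whose entries are bounded by an integrable decay function satisfying two regularity conditions. We determine the minimax rate for every nonincreasing decay function, under the Frobenius norm and under every $\ell_w$ operator norm, $1\le w\le\infty$. The constants depend on neither $w$ nor the decay function. For polynomial decay the rate has two phase transitions in $w$, and in polynomial dimension all tapering estimators lose a power of the sample size when $w\notin\{1,2,\infty\}$. For each decay function, one estimator is optimal under all these norms. For each $w$, the optimal rate can be attained without knowing the decay function.

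*Keywords:* Adaptation; Bandable covariance matrix; Decoupling; Minimax rate; Operator norm; Phase transition

## 1. Introduction

When variables have a natural order, covariances between distant variables are often small. Banding [4] and tapering [7] exploit this structure to estimate a covariance matrix whose dimension exceeds the sample size. A survey is given in [5].

We observe independent copies $X_1,\dots,X_n$ of a vector $X\in\mathbb R^p$ with unknown mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$. Write $|x|_w$ for the $\ell_w$ norm of a vector, $\|A\|_w=\max_{x\ne0}|Ax|_w/|x|_w$ for the induced operator norm, and $\|A\|_F$ for the Frobenius norm. Thus $\|A\|_2$ is the spectral norm. For a nonincreasing function $h\ge0$, let

$$\mathcal H=\{\Sigma\succeq0:\ |\sigma_{ij}|\le h(|i-j|)\text{ for }i\ne j,\ \lambda_{\max}(\Sigma)\le1\}.$$

Other bounds on $\lambda_{\max}$ reduce to this one by rescaling. Fix $\tau\ge1$, and let $\mathcal P$ consist of all distributions with $\Sigma\in\mathcal H$ and

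$$\mathrm{pr}\{|v^T(X-\mu)|>t\}\le2e^{-t^2/(2\tau)}\qquad(t>0,\ |v|_2=1).$$

For $h(t)=t^{-\alpha-1}$ and $p>n$, Cai et al. [7] and Cai and Zhou [8] showed that the minimax risks under the squared spectral and $\ell_1$ norms are of order

$$n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n}\qquad\text{and}\qquad n^{-\alpha/(\alpha+1)}+\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)},\tag{1}$$

respectively. Xue and Zou [16] treated a positive, strictly decreasing and integrable $h$, with $p>n$ and $\log p=o(n)$. Put

$$k_s=\min_k\Big\{k+n\Big(\int_{k/2}^\infty h\Big)^2\Big\},\qquad k_f=\min_k\Big\{k+n\int_{k/2}^\infty h^2\Big\}.$$

They proved that the spectral risk is of order $(k_s+\log p)/n$ and the normalized Frobenius risk is of order $k_f/n$, provided that, for some $c_s,c_f>0$,

$$\liminf h(c_sk_s)(nk_s)^{1/2}>0,\qquad\liminf h(c_fk_f)n^{1/2}>0.\tag{2}$$

Later work gives spectral norm rates under general bounds on the tail sums of rows [2,13], and adaptation to polynomial decay under the spectral norm [6,11].

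For the sparse classes of [9], the spectral and $\ell_1$ rates coincide, so interpolation gives the optimal upper bound for every $w$. The two rates in (1) differ. To our knowledge, the bandable rate has not been determined for any $w\notin\{1,2,\infty\}$, even for polynomial decay.

We obtain the rate for all $w$ and all $h$, without integrability, conditions (2), or the restriction $p>n$. There are three consequences.

- *Phase transitions.* For polynomial decay and moderate $\log p$, the spectral rate persists exactly on the interval $(2\alpha+1)/(\alpha+1)\le w\le(2\alpha+1)/\alpha$.
- *Simultaneous estimation.* For every $h$, one estimator is optimal under all the norms considered. Tapering can fail even for a single $w$.
- *Adaptive estimation.* For every $w$, one estimator is optimal for all $h$. The case $w=2$ answers, for these classes, the adaptation question raised in [16].

## 2. A minimax theorem for all operator norms

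Throughout, $n,p\ge2$ and $L=\log p\le n$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\tau$. Define

$$b_t=\min\Big\{1,\Big(\frac{t+L}{n}\Big)^{1/2}\Big\},\qquad g_t=\min\{h(t),\,b_tt^{-1/2}\},\qquad G_k=\sum_{t=k}^{p-1}g_t.$$

The sequence $(g_t)_{t\ge1}$ is nonincreasing, and $b_0=(L/n)^{1/2}$. For $1\le w\le\infty$ let

$$\theta=\min(1/w,\,1-1/w),\qquad\varphi(x,y)=\min\{x,\ x^{1-2\theta}y^{2\theta}\}.$$

The function $\varphi$ is nondecreasing, homogeneous of degree one, and subadditive in $x$. Set

$$\rho_w=b_0+\max_{1\le k<p}\varphi(G_k,b_k),\qquad\rho_F^2=\frac1n+\min\Big\{1,\ \sum_{t=1}^{p-1}\min\big(h^2(t),n^{-1}\big)\Big\}.$$

**Theorem 1.** *For every nonincreasing $h\ge0$ and every $1\le w\le\infty$,*

$$\inf_{\widehat\Sigma}\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_w^2\asymp\rho_w^2,\qquad\inf_{\widehat\Sigma}\sup_{\mathcal P}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\asymp\rho_F^2.$$

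**Remark 1.** We have $\rho_1=\rho_\infty=b_0+G_1$, and the Appendix shows that

$$\rho_2^2\asymp\frac Ln+\min\Big[1,\ \min_{0\le k<p}\Big\{\frac kn+\Big(\sum_{k<t<p}h(t)\Big)^2\Big\}\Big].\tag{3}$$

The formula of [16] can fail without (2). For $h(t)=1/\{t\log^2(et)\}$ and $p=2n$, it gives $(\log n)^{-2}$, whereas (3) is of order $(\log\log n)^2/(\log n)^4$.

Theorem 1 follows from the next two lemmas.

**Lemma 1.** *Every estimator satisfies*

$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_w^2\ge c\rho_w^2,\qquad\sup_{\mathcal P}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\ge c\rho_F^2.$$

*For the spectral and Frobenius norms, the suprema may be restricted to normal distributions.*

For the upper bound, remove the mean by putting

$$m=\lfloor n/2\rfloor,\qquad Y_a=(X_{2a-1}-X_{2a})/\sqrt2,\qquad S=m^{-1}\sum_{a=1}^mY_aY_a^T.$$

We use a dyadic partition similar to that of Cai and Yuan [6]. For $k$ a power of two, the *$k$-blocks* are the sets $\{ak+1,\dots,(a+1)k\}$, $a\in\mathbb Z$. Let $W_k(i)$ be the union of the $k$-block containing $i$ and its two neighbors. These windows increase with $k$.

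Let $A^{[k]}$ retain the entries $a_{ij}$ with $j\in W_k(i)$ and set the others to zero. It retains all entries with $|i-j|\le k$ and none with $|i-j|\ge2k$. Let $k_0$ and $k_1$ be the smallest powers of two that are at least $L$ and $\min(n,p)$, respectively. For $k\in\mathcal K=\{k_0,2k_0,4k_0,\dots,k_1\}$ define

$$A_{k_0}=A^{[k_0]},\qquad A_k=A^{[k]}-A^{[k/2]}\quad(k>k_0),\qquad\beta_k=(k/n)^{1/2}.$$

For $K\in\mathcal K$, let $\mathcal V_K$ be the set of families $v=(v_k)_{k\in\mathcal K,\,k\le K}$ in $\mathbb R^p$ such that $\sum_k|v_k|_2^2\le1$ and each $v_k$ has at most $k(k/K)^{1/2}$ nonzero coordinates in every $k$-block. Define the seminorms

$$N_K(A)=\sup_{v\in\mathcal V_K}\Big|\sum_{k\le K}\beta_k^{-1}A_kv_k\Big|_2,\qquad N(A)=\max_{K\in\mathcal K}N_K(A).$$

The support of $v_K$ is unrestricted, so $\|A_K\|_2\le\beta_KN(A)$. The seminorm $N$ also limits how errors at different scales can reinforce one another.

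Finally, let $k_F$ be the number of $t\in\{1,\dots,p-1\}$ with $h^2(t)\ge1/n$, and put

$$F(A)^2=\frac{n}{p(2k_F+1)}\sum_{|i-j|\le k_F}a_{ij}^2.$$

All minimizers below are chosen measurably.

**Lemma 2.** *Let $\widehat\Sigma$ minimize $N(S-T)+F(S-T)$ over $T\in\mathcal H$. Then*

$$\sup_{\mathcal P}\mathbb E\sup_{1\le w\le\infty}\frac{\|\widehat\Sigma-\Sigma\|_w^2}{\rho_w^2}\le C,\qquad\sup_{\mathcal P}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le C\rho_F^2.$$

## 3. Consequences and new phenomena

### 3.1. Phase transitions under polynomial decay

In statements about $h(t)=t^{-\alpha-1}$, we assume that $\alpha>0$, $p\ge n$ and $n$ is sufficiently large. Constants may then depend on $\alpha$.

**Corollary 1.** *For $h(t)=t^{-\alpha-1}$,*

$$\inf_{\widehat\Sigma}\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_w^2\asymp n^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{\alpha+\theta}{\alpha+1}}+\Big(\frac{\log p}{n}\Big)^{\frac{2(\alpha+\theta)}{2\alpha+1}}.\tag{4}$$

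*The same rate holds over the normal distributions in $\mathcal P$.*

The cases $\theta=1/2$ and $\theta=0$ give (1). If $\log p\le n^{1/(2\alpha+2)}$, the last term can be dropped, and the rate is

$$\begin{cases}n^{-2\alpha/(2\alpha+1)},&\dfrac{2\alpha+1}{\alpha+1}\le w\le\dfrac{2\alpha+1}{\alpha},\\[2mm] n^{-(\alpha+\theta)/(\alpha+1)},&\text{otherwise.}\end{cases}\tag{5}$$

For example, when $\alpha=1$ the rate is $n^{-2/3}$ throughout $3/2\le w\le3$. No logarithmic factor appears at the transition points. For $0<\theta<1/2$, the rate (5) is polynomially smaller than the interpolated bound from (1).

### 3.2. Simultaneous estimation and the limits of tapering

Xue and Zou [16] exhibited two decay functions for which one taper is optimal under both the spectral and Frobenius norms. Lemma 2 gives a simultaneously optimal estimator for every decay function, and covers all $w$. Entrywise weighting cannot replace it.

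**Corollary 2.** *Let $h(t)=t^{-\alpha-1}$, and let $\widehat\Sigma^{(s)}$ be the sample covariance matrix. For every deterministic matrix $\Omega$, the entrywise product $\Omega\circ\widehat\Sigma^{(s)}$ satisfies*

$$\sup_{\mathcal P}\mathbb E\|\Omega\circ\widehat\Sigma^{(s)}-\Sigma\|_w^2\ge cn^{-\alpha/(\alpha+1-\theta)}.$$

*If $\log p\le n^{1/(2\alpha+2)}$ and $w\notin\{1,2,\infty\}$, this exceeds the minimax risk by a positive power of $n$.*

### 3.3. Adaptive minimax estimation

For symmetric $A$, measure the size of each piece by

$$\gamma_k(A)=k^{1/2}\min\{\beta_k,\ \max_j|A_ke_j|_2\}\qquad(k>k_0),$$

$$\gamma_{k_0}(A)=\min_{l\in\{1,2,4,\dots,k_0\}}\big\{l^{1/2}\beta_{k_0}+\|A^{[k_0]}-A^{[l]}\|_1\big\},$$

where $e_j$ is the $j$th coordinate vector. Put

$$\Gamma_k(A)=\sum_{l\in\mathcal K,\,l\ge k}\gamma_l(A),\qquad\Psi_w(A)=\max_{k\in\mathcal K}\varphi(\Gamma_k(A),\beta_k).$$

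Let $\lambda\ge1$ be a sufficiently large constant depending only on $\tau$. As with the Dantzig selector [10], we choose the smallest matrix compatible with the data. We do this in two ways.

- Let $\widehat\Sigma_{(w)}$ minimize $\Psi_w(T)$ over symmetric $T=T^{[k_1]}$ with $N(S-T)\le\lambda$.
- Let $\widetilde\Sigma=\sum_{k\in\mathcal K}T_k$, where each symmetric piece $T_k$ minimizes $\gamma_k$ subject to $\|S_k-T_k\|_2\le\lambda\beta_k$.

Neither estimator uses $h$. The second does not use $w$ either, and requires only $O(\log n)$ semidefinite programs.

**Corollary 3.** (i) *For every $h$ and $w$, $\sup_{\mathcal P}\mathbb E\|\widehat\Sigma_{(w)}-\Sigma\|_w^2\le C\rho_w^2$.*

(ii) *For every $h$, the risk of $\widetilde\Sigma$ is at most $C\rho_w^2$ when $w\in\{1,2,\infty\}$, and at most $C\rho_w^2\log^2n$ for all $w$. For $h(t)=t^{-\alpha-1}$ it attains (4) whenever $\theta\ne\alpha/(2\alpha+1)$, with a constant that may also depend on $w$.*

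## 4. Discussion

Theorem 1 expresses the $\ell_w$ rate through two quantities at each distance $k$: the truncated tail mass $G_k$ and the spectral noise level $b_k$. One interpolates between them at each distance and then takes the worst distance. For polynomial decay, the worst distance jumps as $w$ varies, which produces (5).

Some questions remain. We do not know whether the estimators based on $N$ can be computed in polynomial time. We have not shown that one estimator attains the exact rate for all $h$ and all $w$ together. Finally, one step of the lower bound uses normal mixtures. We avoid them for the spectral and Frobenius norms and for polynomial decay, but do not claim that the normal subfamily has rate $\rho_w^2$ in every other case.

## Appendix. Proofs

We use Assouad's and Fano's lemmas as in [14], and standard sub-Gaussian bounds from [15]. If $w'$ is conjugate to $w$, then $\|A\|_w=\|A^T\|_{w'}$. For symmetric $A$, the Riesz–Thorin theorem gives

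$$\|A\|_w\le\varphi(\|A\|_1,\|A\|_2).\tag{6}$$

### Proof of Lemma 1

By transposing the estimator, we may assume $w\le2$, so that $\theta=1-1/w$. If two covariance matrices have eigenvalues in $[1/4,1]$, then

$$\mathrm{KL}\{\mathcal N(0,\Sigma)^{\otimes n},\mathcal N(0,\Sigma')^{\otimes n}\}\le Cn\|\Sigma-\Sigma'\|_F^2.\tag{7}$$

Below, $c_0$ is a sufficiently small absolute constant.

*Part I. A matrix with regularly spaced columns.* Take integers $2\le P\le p$ and $d\ge1$, and numbers $x_1\ge\dots\ge x_{P-1}\ge0$ with sum $s$. Let

$$J=\{1\le j\le P/2:\ j\equiv1\pmod{2d}\},\qquad v=1_J.$$

Define a $P\times P$ matrix $A$ by $a_{ij}=x_{i-j}$ if $j\in J$, $i$ is even and $i>j$, and by $a_{ij}=0$ otherwise.

By monotonicity, each column indexed by $J$ has sum between $s/4$ and $s$, and each row has sum at most $x_1+s/d$. Also $|J|\ge P/(6d)$. Since $\|A\|_2^2\le\|A\|_1\|A\|_\infty$, we obtain

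$$\|A\|_2^2\le sx_1+\frac{s^2}d,\qquad\max_i\sum_ja_{ij}^2\le x_1^2+\frac{x_1s}d,\qquad\frac{P^{-\theta}|Av|_1}{|v|_w}\ge csd^{-\theta}.\tag{8}$$

*Part II. Distances $k\ge L$.* Fix such a $k<p$ with $G=G_k>0$. Since $g_t\le t^{-1/2}$, the terms $g_t$ exceeding $4/G$ have $t<G^2/16$ and total at most $G/2$. Hence the sequence $\min(g_t,g_k,4/G)$, $1\le t<p$, has sum at least $G/2$.

Scale it down to a sequence $x_t$ with sum $s=G/2$. Its first $k$ terms are equal, so

$$x_1\le\min\{s/k,\ 2/s,\ (2/n)^{1/2}\}.$$

Apply Part I with $P=p$ and $d=\lceil s^2/b_k^2\rceil$. Then $\|A\|_2^2\le3$, each squared row norm is at most $2/n+b_k^2/k\le4/n$, and $sd^{-\theta}\ge c\varphi(G_k,b_k)$.

Following [7], attach one binary parameter to each row. For a diagonal sign matrix $D_\varepsilon$, put

$$\Sigma_\varepsilon=I_p/2+c_0(D_\varepsilon A+A^TD_\varepsilon).$$

These matrices belong to $\mathcal H$ and have eigenvalues in $[1/4,3/4]$. By (7), flipping one sign gives divergence at most $Cc_0^2$. For even $i$ we have $(\Sigma_\varepsilon v)_i=c_0\varepsilon_i(Av)_i$. Assouad's coordinatewise argument therefore gives

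$$\max_\varepsilon\mathbb E_\varepsilon|(\widehat\Sigma-\Sigma_\varepsilon)v|_1\ge c|Av|_1.$$

By $|y|_w\ge p^{-\theta}|y|_1$, (8) and Jensen's inequality, the minimax risk is at least $c\varphi(G_k,b_k)^2$.

*Part III. Distances below $L$.* Let $\Delta$ be a symmetric $P\times P$ matrix with $P\le\lceil L\rceil$, $\|\Delta\|_2\le3b_0$ and $|\Delta_{ij}|\le h(|i-j|)$ for $i\ne j$. We claim that the minimax risk is at least $c\|\Delta\|_w^2$.

Place copies $\Delta^{(1)},\dots,\Delta^{(Q)}$ on $Q=\lfloor p/P\rfloor$ disjoint diagonal blocks. Given independent signs $\eta_1,\dots,\eta_Q$, let

$$X\sim\mathcal N\Big(0,\ I_p/2+(12b_0)^{-1}\sum_j\eta_j\Delta^{(j)}\Big).$$

Under $\mathbb P_0$ all signs are unbiased. Under $\mathbb P_j$, the sign $\eta_j$ has mean $c_0b_0$ and the others are unbiased. Every conditional covariance has eigenvalues in $[1/4,3/4]$, and $\mathbb P_j$ has covariance $I_p/2+c_0\Delta^{(j)}/12$. Thus all these laws belong to $\mathcal P$, and their covariances are separated by $c_0\|\Delta\|_w/12$.

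By data processing,

$$\mathrm{KL}(\mathbb P_j^{\otimes n},\mathbb P_0^{\otimes n})\le nc_0^2b_0^2=c_0^2L\le Cc_0^2\log(1+Q).$$

Fano's lemma, or the two-point bound if $Q=1$, proves the claim. If $\|\Delta\|_F\le3b_0$, then (7) allows us to use normal laws with the same covariances instead.

Taking $P=1$ and $\Delta=(b_0)$ gives the lower bound $cb_0^2$, using normal laws.

Now put $G=\sum_{1\le t<L}g_t$. We show that the risk is at least $c\varphi(G,b_0)^2$. This is already proved if $G\le b_0$ or $w=2$. Otherwise take $P=\lceil L\rceil\ge2$. For $t<L$ we have $g_t\le b_0(2/t)^{1/2}$, so the terms exceeding $8b_0^2/G$ total at most $G/2$.

Scale down $\min(g_t,8b_0^2/G)$, $1\le t<P$, to have sum $s=G/2$, and apply Part I with $d=\lceil s^2/b_0^2\rceil$. For $\Delta=A+A^T$, parity gives $\|\Delta\|_2=\|A\|_2$ and $\Delta v=Av$. By (8), $\|\Delta\|_2^2\le5b_0^2$ and $\|\Delta\|_w\ge c\varphi(G,b_0)$, so the claim applies.

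For $k<L$, subadditivity gives

$$\varphi(G_k,b_k)\le\sqrt2\,\varphi(G,b_0)+\varphi(G_{\lceil L\rceil},b_{\lceil L\rceil}).$$

Together with Part II, this proves the operator norm bound.

*Part IV. The Frobenius norm.* Put $x_0=n^{-1/2}$ and $x_t=a\min\{h(t),n^{-1/2}\}$ for $t\ge1$, where $0<a\le1$ is chosen so that $\sum_{t=0}^{p-1}x_t^2=\rho_F^2$. Let $U_\varepsilon$ be symmetric, with entries $\varepsilon_{ij}x_{j-i}$ for independent uniform signs $\varepsilon_{ij}$, $i\le j$.

Theorem 1.1 of [3] bounds the expected spectral norm of a symmetric matrix with independent $\mathcal N(0,s_{ij}^2)$ entries by

$$C\Big\{\max_i\Big(\sum_js_{ij}^2\Big)^{1/2}+\max_{i,j}|s_{ij}|\,(\log p)^{1/2}\Big\}.$$

Jensen's inequality transfers this bound to random signs. Since $L\le n$, at least three quarters of the sign vectors satisfy $\|U_\varepsilon\|_2\le C$. For these vectors, $I_p/2+c_0U_\varepsilon$ belongs to $\mathcal H$ and has eigenvalues in $[1/4,3/4]$.

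For each $i\le j$, at least half of the pairs of sign vectors differing only at $(i,j)$ have both members in this set. By (7), each such pair has divergence at most $Cc_0^2$. Averaging the two-point bounds and summing over $(i,j)$ gives

$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\ge c\sum_{t=0}^{p-1}(p-t)x_t^2\ge cp\rho_F^2/2,$$

where the last step uses monotonicity of $x_t$. □

### Three auxiliary lemmas

**Lemma 3.** *Let $Z=S-\Sigma$ and $r=8k_0$. Then $\|N(Z)\|_{L^r}\le C$ uniformly over $\mathcal P$. In particular, $\mathrm{pr}\{N(Z)>\lambda\}\le p^{-8}$ for a suitable $\lambda=\lambda(\tau)$.*

**Proof.** We combine decoupling with a self-bounding inequality, a strategy used for norms on sparse vectors in [1].

Bernstein's inequality and $1/4$-nets give the following bound. If $\mathcal A,\mathcal B$ are each unions of at most $e^D$ subspaces of dimension at most $D$, where $r\le D\le Cn$, then

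$$\Big\|\sup\{|x^TZy|:\ x\in\mathcal A,\ y\in\mathcal B,\ |x|_2,|y|_2\le1\}\Big\|_{L^{2r}}\le C(D/n)^{1/2}.\tag{9}$$

Fix $K$. Write $\Phi_v(A)=\sum_{k\le K}\beta_k^{-1}A_kv_k$ and $U_a=(Y_aY_a^T-\Sigma)/m$. Then

$$|\Phi_v(Z)|_2^2=\sum_a|\Phi_v(U_a)|_2^2+\sum_{a\ne a'}\langle\Phi_v(U_a),\Phi_v(U_{a'})\rangle.\tag{10}$$

*The first sum.* All rows in a $k_0$-block $I$ have the same windows at the scales in $\mathcal K$. Define $f_I(j)=\beta_k^{-1}v_k(j)$ if the entries $I\times\{j\}$ lie in the piece of scale $k\le K$, and $f_I(j)=0$ otherwise. Then $\Phi_v(A)$ agrees with $Af_I$ on $I$, and

$$\sum_I|f_I|_2^2\le\sum_k\frac{3k}{k_0}\beta_k^{-2}|v_k|_2^2\le\frac{3n}{k_0}.$$

In particular $|\Phi_v(\Sigma)|_2^2\le3n$. Let $Q_I$ be the restriction of $m^{-1}\sum_a|Y_a1_I|_2^2\,Y_aY_a^T$ to $W\times W$, where $W=W_K(i)$ for $i\in I$, and $Y_a1_I$ denotes restriction to $I$. Uniformly in $v$, the first sum in (10) is at most

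$$C+Ck_0^{-1}\max_I\|Q_I\|_2.$$

This has $L^r$ norm at most $C$, as we check in two cases.

If $p\ge n^{1/4}$, bound $\max_I\|Q_I\|_2$ by the product of $\max_{a,I}|Y_a1_I|_2^2$ and $\max_W\|S_{W\times W}\|_2$. By a net bound, the first factor has $L^{2r}$ norm at most $C(k_0+\log(np))\le Ck_0$. By (9), the second has $L^{2r}$ norm at most $C$.

If $p<n^{1/4}$, note that $\|\mathbb EQ_I\|_2\le Ck_0$. By the Marcinkiewicz–Zygmund inequality, each entry of $Q_I-\mathbb EQ_I$ has $L^r$ norm at most $Ck_0r^{5/2}n^{-1/2}$. There are at most $p^3$ entries in all. Hence $\max_I\|Q_I-\mathbb EQ_I\|_2$ has $L^r$ norm at most $Ck_0p^{1+3/r}r^{5/2}n^{-1/2}\le Ck_0$.

*The second sum.* For a uniformly random subset $B$ of $\{1,\dots,m\}$, this sum equals

$$4\,\mathbb E_B\Big\langle\Phi_v\Big(\sum_{a\in B}U_a\Big),\Phi_v\Big(\sum_{a\notin B}U_a\Big)\Big\rangle.$$

Given $B$, the two arguments are independent. Restore the missing centered summands in each by Jensen's inequality. The supremum over $v$ of the absolute value then has $L^r$ norm at most

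$$4\Big\|\sup_v|\langle\Phi_v(Z),\Phi_v(Z')\rangle|\Big\|_{L^r},$$

where $Z'$ is an independent copy of $Z$. Expand this inner product as

$$\sum_k\Big\langle\sum_{l\le k}\beta_l^{-1}Z_lv_l,\ \beta_k^{-1}Z'_kv_k\Big\rangle+\sum_k\Big\langle\sum_{l<k}\beta_l^{-1}Z'_lv_l,\ \beta_k^{-1}Z_kv_k\Big\rangle.\tag{11}$$

Fix $k$, condition on $Z$, and put $x=\sum_{l\le k}\beta_l^{-1}Z_lv_l$. Then $|x|_2\le N_K(Z)$. For a $k$-block $I$, let $I^*$ be its window.

The vector $x1_{I^*}$ lies in the span of the vectors $(Z_le_j)1_{I^*}$, where $l\le k$ and $j$ ranges over the support of $v_l$ in the five $k$-blocks centered at $I$. With $d_l=(l/K)^{1/2}$, that part of the support has at most $5kd_l$ elements. It can be chosen in at most $(e/d_l)^{5kd_l}$ ways, and

$$\sum_{l\le k}5kd_l\log(e/d_l)\le Ck(k/K)^{1/4}.$$

As $v$ and $I$ vary, both $x1_{I^*}$ and $v_k1_I$ therefore lie in unions of subspaces as in (9), with $D=C\{k(k/K)^{1/4}+k_0\}$. These subspaces do not depend on $Z'$.

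For $y$ supported on $I$, the form $x^TZ'_ky$ is a sum of at most two forms $(x1_R)^TZ'(y1_{R'})$, with fixed sets $R\subset I^*$ and $R'\subset I$. Applying (9) to the projected subspaces gives, for all $v$,

$$|\langle x,\beta_k^{-1}Z'_kv_k\rangle|\le\Lambda_k\sum_I|x1_{I^*}|_2|v_k1_I|_2\le\sqrt3\,\Lambda_kN_K(Z),$$

where

$$\{\mathbb E(\Lambda_k^r\mid Z)\}^{1/r}\le C\{(k/K)^{1/8}+(k_0/k)^{1/2}\}.$$

These bounds have a bounded sum over the dyadic $k\in[k_0,K]$. The other half of (11) is treated in the same way, with $Z$ and $Z'$ exchanged.

Consequently $\|N_K(Z)\|_{L^{2r}}^2\le C+C\|N_K(Z)\|_{L^r}$. All moments are finite, so $\|N_K(Z)\|_{L^{2r}}\le C$. Taking the maximum over $K$ costs a factor $|\mathcal K|^{1/r}\le C$. Markov's inequality gives the probability bound. □

The next lemma is deterministic. We use the facts that $\gamma_k$ and $\Psi_w$ are subadditive and do not increase when their argument is multiplied by a number in $[-1,1]$. For subadditivity of $\gamma_{k_0}$, take the larger of the two minimizing values of $l$.

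**Lemma 4.** *If $E=E^{[k_1]}$ is symmetric, then for all $1\le w\le\infty$,*

$$\|E\|_w\le C\max\{1,N(E)\}\,\Psi_w(E).$$

**Proof.** By scaling, assume $N(E)\le1$. Suppress the argument $E$, write $\Psi=\Psi_w(E)$, and let $q=1/\theta\in[2,\infty]$. By symmetry, $\|E\|_w=\|E\|_q$.

A row of $E^{[l]}$ has at most $3l$ nonzero entries. Cauchy–Schwarz and (6) therefore show that, for every $k\in\mathcal K$,

$$\|E_k\|_2\le\beta_k\quad\Longrightarrow\quad\|E_k\|_1\le\sqrt3\,\gamma_k,\quad\|E_k\|_q\le\sqrt3\,\varphi(\gamma_k,\beta_k).\tag{12}$$

Let $K$ be the largest scale with $\Gamma_K\ge\beta_K$. It exists because $\gamma_{k_0}\ge\beta_{k_0}$. With $\Gamma_{2k_1}=0$, we have

$$\beta_K\le\Psi,\qquad\Gamma_{2K}\le\Psi,\qquad\Gamma_k^{1-2\theta}\beta_k^{2\theta}\le\Psi\quad(k\le K).\tag{13}$$

Summing (12) proves the lemma for $q=2$ and $q=\infty$. For $2<q<\infty$, it handles $k=k_0$ and all $k>K$. The remaining sums are over $k_0<k\le K$.

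Fix $u\in\mathbb R^p$, extend it by zero, and put

$$a_k(j)=\Big(\frac1{3k}\sum_{i\in W_k(j)}u_i^2\Big)^{1/2},\qquad a_k^*(j)=\max_{k\le l\le K}a_l(j),$$

$$D_k=\{j:\ |(E_ku)_j|>\sqrt3\,(K/k)^{1/4}\beta_ka_k(j)\}.$$

Jensen's inequality gives $|a_k|_q\le|u|_q$. Hence

$$\Big|\sum_k(E_ku)1_{D_k^c}\Big|_q\le C\sum_k(k/K)^{1/4}\beta_K|u|_q\le C\Psi|u|_q.\tag{14}$$

On a $k$-block $I$, the function $a_k$ is constant and $\sum_{j\in I}(E_ku)_j^2\le3k\beta_k^2a_k^2$. Thus $|D_k\cap I|\le k(k/K)^{1/2}$. Taking adjoints in $N_K(E)\le1$ now gives

$$\sum_k\beta_k^{-2}\sum_{j\in D_k}(E_kz)_j^2\le|z|_2^2\qquad(z\in\mathbb R^p).\tag{15}$$

Put $y_k(j)=|(E_ku)_j|1_{D_k}(j)$ and $y=\sum_ky_k$. For each $j$ with $y(j)>0$, choose $\kappa$ such that the sums of $y_k(j)$ over $k\ge\kappa$ and over $k\le\kappa$ are both at least $y(j)/2$. Since $y_k\le\sqrt3\,\gamma_ka_k$, the first sum gives

$$y(j)\le2\sqrt3\,\Gamma_\kappa a_\kappa^*(j).$$

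By Cauchy–Schwarz, the second gives

$$y(j)^2\le8\beta_\kappa^2\sum_{k\le\kappa}\beta_k^{-2}y_k(j)^2.$$

Raise the first inequality to the power $q-2$ and multiply by the second. By (13), and since $a_\kappa^*\le a_k^*$ for $k\le\kappa$,

$$y(j)^q\le(C\Psi)^q\sum_ka_k^*(j)^{q-2}\beta_k^{-2}y_k(j)^2.\tag{16}$$

We finish with the level-set argument familiar from Carleson's embedding theorem [12]. Let $u^*(i)^2$ be the largest average of $u^2$ over an integer interval containing $i$. If $a_k^*(j)>t$, then $u^*>t$ throughout $W_k(j)$. In that case $(E_ku)_j=(E_kz)_j$ for $z=u1_{\{u^*>t\}}$. So (15) implies

$$\sum_{j,k}1\{a_k^*(j)>t\}\,\beta_k^{-2}y_k(j)^2\le\sum_iu_i^2\,1\{u^*(i)>t\}.$$

Integrate against $(q-2)t^{q-3}\,dt$, and apply (16) and Hölder's inequality:

$$|y|_q^q\le(C\Psi)^q\sum_iu_i^2u^*(i)^{q-2}\le(C\Psi)^q|u|_q^2|u^*|_q^{q-2}.$$

The Hardy–Littlewood maximal inequality in $\ell_{q/2}$ gives $|u^*|_q^2\le Cq(q-2)^{-1}|u|_q^2$. Since $\{q/(q-2)\}^{(q-2)/2}\le e$, we obtain $|y|_q\le C\Psi|u|_q$ uniformly in $q$. Combine this with (14). □

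**Lemma 5.** *Every $\Sigma\in\mathcal H$ satisfies $\Psi_w(\Sigma)+\|\Sigma-\Sigma^{[k_1]}\|_w\le C\rho_w$.*

**Proof.** For $k>k_0$, the piece $\Sigma_k$ is supported on $|i-j|>k/2$, and $k/2<\min(n,p)$. Hence

$$\gamma_k(\Sigma)\le\sqrt3\,k\min\{n^{-1/2},h(k/2)\}\le\sqrt3\,kg_{k/2}\le C\sum_{k/4<t\le k/2}g_t.\tag{17}$$

With $k'=\lfloor k/4\rfloor+1$, it follows that $\Gamma_k(\Sigma)\le CG_{k'}$. Also $\beta_k\le2b_{k'}$, so these scales contribute at most $C\rho_w$ to $\Psi_w(\Sigma)$.

For the central piece, let $t_0$ be the largest $t<\min(2k_0,p)$ with $g_t<h(t)$, or $t_0=1$ if there is none. Let $l$ be the smallest power of two that is at least $\min(t_0,k_0)$. When $g_{t_0}<h(t_0)$, we have $G_1\ge t_0g_{t_0}\ge t_0^{1/2}b_0$. In either case,

$$l^{1/2}\beta_{k_0}\le2t_0^{1/2}b_0\le2(b_0+G_1).$$

All entries of $\Sigma^{[k_0]}-\Sigma^{[l]}$ lie at distances where $h(t)=g_t$, so its $\ell_1$ norm is at most $2G_1$. Thus $\Gamma_{k_0}(\Sigma)\le C(b_0+G_1)$. Since $\beta_{k_0}\le2b_1$, we conclude that $\Psi_w(\Sigma)\le C\rho_w$.

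The remainder $R=\Sigma-\Sigma^{[k_1]}$ vanishes if $p\le n$. Otherwise it is supported on $|i-j|>n$. The matrix $\Sigma^{[k_1]}$ consists of three block diagonals, so $\|R\|_2\le4$.

Rows of $\Sigma$ have Euclidean norm at most one. For $s=n,2n,4n,\dots$ with $s<p$, the entries of a row at distances in $(s,2s]$ therefore have absolute sum at most

$$\min\{2sh(s),(2s)^{1/2}\}\le2sg_s\le4\sum_{s/2<t\le s}g_t.$$

Hence $\|R\|_1\le4G_{k'}$ for $k'=\lfloor n/2\rfloor+1$. As $b_{k'}\ge2^{-1/2}$, (6) completes the proof. □

### Proof of Lemma 2

Let $E=\widehat\Sigma-\Sigma$. By minimality,

$$N(E)+F(E)\le2\{N(Z)+F(Z)\}.$$

The right side has a bounded second moment, by Lemma 3 and $\mathbb EZ_{ij}^2\le C/n$.

Both $\widehat\Sigma$ and $\Sigma$ belong to $\mathcal H$. Apply Lemma 4 to $E^{[k_1]}$, and Lemma 5 to each of these two matrices. This gives $\|E\|_w\le C\{1+N(E)\}\rho_w$ simultaneously for all $w$.

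For the Frobenius norm, $p^{-1}\|E\|_F^2\le\|E\|_2^2\le1$, and also

$$p^{-1}\|E\|_F^2\le\frac{2k_F+1}{n}F(E)^2+8\sum_{k_F<t<p}h^2(t).$$

Taking expectations proves both assertions. □

### Proof of (3)

Let $V=\min[1,\min_{0\le k<p}\{(k/n)^{1/2}+\sum_{k<t<p}h(t)\}]$. The quantity $\min(G_j,b_j)$ is at most one. It is at most $b_k$ if $j\le k$, and at most $\sum_{k<t<p}h(t)$ if $j>k$. Thus $\rho_2\le2b_0+V$.

For the converse, we may assume $\rho_2<1/2$. If $t<p$ and $g_t<h(t)$, then both $G_{\lceil t/2\rceil}$ and $b_{\lceil t/2\rceil}$ are at least $b_t/2$, so $b_t\le2\rho_2$. Let $k$ be the largest index in $\{0,\dots,p-1\}$ with $b_k\le2\rho_2$. Then $(k/n)^{1/2}\le2\rho_2$ and $\sum_{k<t<p}h(t)=G_{k+1}\le\rho_2$. Hence $V\le3\rho_2$. □

### Proof of Corollary 1

Put

$$s_1=n^{1/(2\alpha+2)},\quad s_2=(n/L)^{1/(2\alpha+1)},\quad t_*=\min(s_1,s_2),\quad k_*=n^{1/(2\alpha+1)}.$$

We have $g_t\asymp\min\{t^{-\alpha-1},\,n^{-1/2}+b_0t^{-1/2}\}$, and the two terms are comparable at $t_*$. Consequently $b_0\le b_{t_*}\asymp t_*^{-\alpha-1/2}$ and $G_k\le C\max(k,t_*)^{-\alpha}$, with a matching lower bound for $k\le2k_*$.

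The values of $\varphi(G_k,b_k)$ at $\lceil t_*\rceil$ and $\lceil k_*\rceil$ are thus of order $t_*^{-\alpha-\theta}$ and $k_*^{-\alpha}$. Up to constants, these dominate the ranges $k\le t_*$ and $k\ge k_*$. In between,

$$\varphi(G_k,b_k)\le Ck^{-\alpha(1-2\theta)}\{(k/n)^\theta+b_0^{2\theta}\},$$

and each of the two power functions is largest at an endpoint. Therefore $\rho_w\asymp k_*^{-\alpha}+t_*^{-\alpha-\theta}$, which is (4).

In Lemma 1, only the term $\varphi(\sum_{t<L}g_t,b_0)\le Ct_*^{-\alpha-\theta}$ used mixtures. If $L\le s_1$, then $t_*=s_1$, and Part II with $k=\lceil s_1\rceil$ gives this order with normal laws.

If $L>s_1$, then $t_*=s_2<L$. In Part III take $\Delta_{1j}=\Delta_{j1}=t_*^{-\alpha-1}$ for $2\le j\le\lfloor t_*\rfloor+1$, with all other entries zero. Then $\|\Delta\|_F\le\sqrt2\,b_0$ and $\|\Delta\|_w\ge ct_*^{-\alpha-\theta}$, so normal laws again suffice. □

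### Proof of Corollary 2

By transposition, assume $w\le2$. By rescaling $\Omega$, assume that $\widehat\Sigma^{(s)}$ is unbiased. Let $k=\lceil n^{1/(2\alpha+2-2\theta)}\rceil$, $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,2k\}$.

Suppose that at least half of the weights in $I\times J$ satisfy $|\omega_{ij}|\ge1/2$. Then some column contains at least $k/2$ of them. Under $\mathcal N(0,I_p/2)$, each off-diagonal sample covariance has expected absolute value at least $cn^{-1/2}$. That column of the error has expected $\ell_w$ norm at least $ck^{1-\theta}n^{-1/2}\ge ck^{-\alpha}$.

Otherwise $\sum_{I\times J}|1-\omega_{ij}|\ge k^2/4$. Take a normal law with variances $1/2$, with $\sigma_{ij}=\sigma_{ji}=ck^{-\alpha-1}\operatorname{sign}(1-\omega_{ij})$ for $(i,j)\in I\times J$, and with all other covariances zero. It belongs to $\mathcal P$ for small $c$. The bias $B$ satisfies $\|B\|_w\ge|1_I^TB1_J|/k\ge ck^{-\alpha}$.

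In both cases Jensen's inequality gives the stated bound. For $0<\theta<1/2$, the exponent $\alpha/(\alpha+1-\theta)$ is smaller than both $2\alpha/(2\alpha+1)$ and $(\alpha+\theta)/(\alpha+1)$. □

### Proof of Corollary 3

Let $E$ be the estimator minus $\Sigma^{[k_1]}$, and put $\nu=\lambda+N(Z)$. By Lemma 5, it suffices to bound $E$. For the two estimators, respectively, Lemma 4 and (12) applied to $E/\nu$ give

$$\|E\|_w\le C\nu\Psi_w(E),\qquad\|E\|_w\le C\nu\sum_k\varphi(\gamma_k(E),\beta_k).$$

Since $\gamma_k\le kn^{-1/2}$, both bounds are at most $C\nu pn^{-1/2}$. By Lemma 3 and Cauchy–Schwarz, the event $\{N(Z)>\lambda\}$ contributes at most $C/n\le C\rho_w^2$ to either risk.

Off this event, $\Sigma^{[k_1]}$ is feasible and $\nu\le2\lambda$. For the first estimator, $\Psi_w(E)\le2\Psi_w(\Sigma)\le C\rho_w$, proving (i).

For the second, $\gamma_k(E)\le2\gamma_k(\Sigma)$, so it remains to bound $\sum_k\varphi(\gamma_k(\Sigma),\beta_k)$. This is at most $|\mathcal K|\Psi_w(\Sigma)\le C\rho_w\log n$. For $\theta=0$ it equals $\Psi_w(\Sigma)$. For $\theta=1/2$ it is at most $C\beta_K+\Gamma_{2K}(\Sigma)\le C\Psi_2(\Sigma)$, with $K$ chosen for $\Sigma$ as in (13).

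For polynomial decay, the term $k=k_0$ is at most $C\rho_w$. By (17), each other term is at most

$$C\min\{k^{1-\theta}n^{-1/2},\ k^{(2\alpha+1)\theta-\alpha}n^{-\theta},\ k^{-\alpha}\}.$$

Use these three bounds for $k\le s_1$, $s_1<k\le k_*$ and $k>k_*$, respectively. If $\theta\ne\alpha/(2\alpha+1)$, each sum is geometric with ratio different from one. Their total is at most a constant, depending on $\alpha$ and $w$, times $s_1^{-\alpha-\theta}+k_*^{-\alpha}$. This proves (ii). □
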